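\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tbif}{\mathbf{~if~}}
\newcommand{\tbprev}{\mathbf{prev}~}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\lift}[1]{G\langle #1\rangle}

\begin{document}
\title{Sometimes Termination of Lazy-Bounded Declarative Distributed Systems with One Unbounded Data Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sometimes termination with one data stream}
\institute{}
\maketitle

\begin{abstract}
Di Cosmo studied sometimes termination of lazy-bounded Declarative Distributed Systems with propositional messages. We prove decidability over unordered networks when one unary predicate carries unboundedly many data values on one channel. We assume given bounds on the other pending messages with data, on the data sent in one step, and on the keys of choice rules. The proof decides reachability between empty configurations for Petri nets with one data place and any number of plain places and registers. Under interactive input, the last two bounds cannot be dropped: without the former, one unary predicate gives undecidability, and without the latter, propositional messages already do.
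\end{abstract}

\section{Introduction}
Declarative Distributed Systems (DDSs) describe a network by a logic program that each node runs on its local databases. Their verification is undecidable in general, and the first decidable classes bound both the node states and the channels. Di Cosmo~\cite{dicosmo} removed the channel bound and asked whether the resulting \emph{lazy-bounded} DDSs \emph{sometimes terminate}, that is, can empty all their channels. For propositional messages, that paper sketches proofs of decidability over unordered networks and of undecidability over perfect ones. It also suggests that similar results hold for unary messages.

Unary messages were later studied by Aiswarya et al.~\cite{pods}, who decide several reachability properties and show that some richer ones are undecidable. Their algorithms go through coverability, which does not express that channels are empty. Emptiness corresponds instead to reachability in Petri nets with unordered data~\cite{lazic}. Danieli~\cite{danieli} recently proved that problem undecidable with three data places and three registers. On the decidable side, Kami\'nski and Lasota solved mutual reachability~\cite{bireach}, as well as reachability for a class that covers one data place when there are no registers~\cite{symmetric}. Registers cannot be avoided for DDSs, since a node remembers data and compares them with later messages.

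We extend the decidability theorem of~\cite{dicosmo} to DDSs with one unbounded stream of unary messages, under bounds on the output and on the choices of a single step (Theorem~\ref{th:dec}). The main work is to decide reachability with one data place and arbitrarily many plain places and registers (Theorem~\ref{th:acm}), which to our knowledge was open. We also show that both bounds are needed (Theorem~\ref{th:undec}). This refutes the suggested extension to unary messages already for one node and one predicate. It also shows that the propositional theorem of~\cite{dicosmo} needs a proviso on choice rules.

Section~\ref{sec:prel} recalls DDSs and defines the counter machines that we use. Section~\ref{sec:lb} states our results and gives the reductions. Section~\ref{sec:atoms} proves the theorem on counter machines, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prel}
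\subsection{Declarative Distributed Systems}
We use the model of~\cite{dicosmo} over an infinite domain of constants. The nodes form a finite undirected graph with self-loops. Each node has a state database and a channel to each neighbor. All our networks are \emph{unordered}: a channel is a multiset of facts over the transport signature. Initially each self-loop holds $\tt start$, and the other channels are empty.

In a step, a node removes one message from an incoming channel. It evaluates the common program on this message, its previous state and an input database. The result is a new state and a set of messages for each outgoing channel. The input is empty under the \emph{closed} policy, fixed at startup under the \emph{autonomous} policy, and arbitrary at each step under the \emph{interactive} policy.

Programs consist of safe Datalog rules with inequalities and stratified negation. Literals after $\mathbf{prev}$ refer to the previous state. The label $@t$ gives the sender of a message in a rule body, and its recipient in a head. The constants of the program and of the initial state, and the node names, are \emph{fixed}. All other constants are \emph{atoms}. Steps are invariant under permutations of atoms.

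\paragraph{Choice.}
A rule may contain $\tt choice(X,Y)$, with the semantics of Sacc\`a and Zaniolo~\cite{sacca}, which can be stated as follows. For each such rule we guess a partial function $\chi$, and we evaluate the program using only the instances of the rule with $\chi({\tt X})={\tt Y}$. Call an instance \emph{true} if the rest of its body holds in the result. The guess is valid if every true instance has its $\tt X$-value in the domain of $\chi$, and every pair in $\chi$ comes from a true instance. The elements of the domain of $\chi$ are the \emph{keys} of the rule in this step. The form $\tt choice(Y)$ has at most one key, the empty one.

\paragraph{Sometimes termination.}
A DDS \emph{sometimes terminates} if some run reaches a configuration in which all channels are empty.

\subsection{Atom Counter Machines}
An \emph{atom counter machine} (ACM) has finitely many control states, a finite set $P$ of \emph{plain counters}, and $k\ge1$ registers. The registers always hold pairwise distinct atoms. In addition, every atom has its own counter. All counters range over $\mathbb N$, and finitely many are nonzero. A transition changes the control state and performs at most one of these operations:
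\begin{itemize}
\item increment or decrement a plain counter;
\item increment or decrement the counter of the atom in register $i$;
\item \emph{load} register $i$ with any atom that is in no other register.
\end{itemize}
A run is \emph{accepting} if it leads from the initial to the final control state, with all counters zero at both ends. An ACM is thus a Petri net with registers and one data place. If only a given finite set of atoms is allowed, it is a vector addition system with states (VASS), for which reachability is decidable~\cite{mayr,kosaraju}.

\section{Lazy-bounded DDSs and ACMs}\label{sec:lb}
A DDS is \emph{state-bounded} by $b$ if its reachable node states mention at most $b$ constants. A \emph{lazy-bounded} DDS (LB-DDS) is closed, or interactive and state-bounded, or autonomous and state-bounded with inputs of at most $b$ constants~\cite{dicosmo}. We add three conditions, each imposed along all runs. A DDS
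\begin{itemize}
\item is \emph{output-bounded} if the messages sent in one step mention at most $b$ atoms;
\item is \emph{choice-bounded} if each choice rule has at most $b$ keys in each step;
\item has \emph{one data stream} if, apart from the facts of one designated unary predicate $\tt m$ on one designated channel, at most $b$ pending messages mention an atom.
\end{itemize}
The first and third conditions hold if messages are propositional, and also if channel sizes are bounded. The second holds if only $\tt choice(Y)$ is used. The first two hold, for a computable bound, if states and inputs are both bounded. As in~\cite{dicosmo}, the bound $b$ is supplied with the DDS, and so is the designated stream.

\begin{theorem}\label{th:dec}
Sometimes termination of LB-DDSs over unordered networks, with given bounds, is decidable
\begin{enumerate}
\item under the closed and autonomous policies, for every transport signature;
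\item under the interactive policy, for DDSs that are output-bounded and choice-bounded and have one data stream.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:undec}
Sometimes termination is undecidable for interactive LB-DDSs with one node and an unordered channel, in each of the following cases.
\begin{enumerate}
\item The program has no choice rule, and the transport signature consists of $\tt start$ and one unary predicate.
\item The transport signature is propositional, at most one message is ever pending, and one rule uses $\tt choice(X,Y)$.
\end{enumerate}
\end{theorem}

The DDSs in case~1 of Theorem~\ref{th:undec} satisfy all our conditions except output-boundedness. Those in case~2 satisfy all except choice-boundedness. The first part of Theorem~\ref{th:dec} is elementary, while the second rests on the following result.

\begin{theorem}\label{th:acm}
From an ACM one can compute a number such that, if the ACM has an accepting run, then it has one that uses at most this many atoms. Hence the existence of an accepting run is decidable.
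\end{theorem}

\begin{example}
A broker selects a client from its input and posts a job for that client to itself. It notifies its neighbors when it retrieves two consecutive jobs of different clients:
\[
\begin{array}{r@{}l}
\tt owner(X) &\tbif \tt my\_name(broker), client(X), choice(X).\\
\tt job(X)@broker &\tbif \tt owner(X).\\
\tt last(X) &\tbif \tt job(X)@broker.\\
\tt work@Y &\tbif \tt job(X)@broker, my\_neighbor(Y), \tbprev last(Z), X\neq Z.
\end{array}
\]
These rules can be combined with a propositional protocol among the nodes, and jobs of unboundedly many clients may then be pending. Theorem~\ref{th:dec} still applies.
\end{example}

\paragraph{Decidability over unordered networks.}
We derive Theorem~\ref{th:dec} from Theorem~\ref{th:acm}. A closed DDS only uses fixed constants, so it has finitely many states and messages. With one counter for each channel and message it becomes a VASS. An autonomous LB-DDS has finitely many inputs up to permutations of atoms. For each of them we regard its constants as fixed and proceed in the same way.

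In the interactive case, we first show that inputs of computably bounded size suffice. Given a step of a run, let $K$ contain the fixed constants, those of the previous state and of the received message, and those of the following rule instances:
\begin{itemize}
\item for each new state fact and each message sent, an instance that derives it at the earliest stage of the evaluation;
\item for each key of a choice rule, a true instance with the chosen value.
\end{itemize}
The bounds on states, outputs and keys give a computable bound on $|K|$. Restrict the input to the facts over $K$ and keep the functions $\chi$. By safety, only instances over $K$ can now be true, and their input literals keep their truth values. By induction on strata and stages, no new fact is derived and all the selected instances still apply. So the guess remains valid and the step has the same result. We can therefore list, up to permutations of atoms, a finite set of correct steps that includes all steps occurring in runs.

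The ACM counts the messages without atoms in plain counters. It counts the copies of ${\tt m}(a)$ on the designated channel in the counter of the atom $a$. The node states and the at most $b$ remaining messages are kept in the control state, with their atoms replaced by register numbers. We take enough registers for these atoms and for those of the result and the received message of one step.

The ACM starts by creating the $\tt start$ messages. To simulate a listed step, it reloads all unused registers twice: the first pass clears them, and the second guesses the further atoms needed. It then removes the received message, adds the messages sent and updates its control state. Since registers hold distinct atoms, this produces exactly the images of the listed steps under permutations. The ACM may enter its final state whenever its control state stores no message. It has an accepting run if and only if the DDS sometimes terminates.\qed

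\paragraph{Undecidability with unbounded output.}
We prove case~1 of Theorem~\ref{th:undec}. It is undecidable whether a two-counter machine, started with zero counters, halts with zero counters~\cite{minsky}. Simulating zero tests with fresh names is a known technique~\cite{rosa,danieli}. Here the supply of names and the counter values must share one predicate, and we separate them by a parity argument.

We use fixed constants $\tt tick$ and $\tt u$, and an input relation $\tt in/1$. On receiving $\tt start$, the node sends $\tt m(tick)$, and ${\tt m}(a)$ for every $a$ in the set $\Pi={\tt in}\setminus\{{\tt tick},{\tt u}\}$. It stores one constant in each of two relations ${\tt x}_1,{\tt x}_2$, and follows a finite control graph whose edges carry the following operations, where $z\in\{{\tt x}_1,{\tt x}_2,{\tt u}\}$.
\begin{itemize}
\item $\mathit{skip}$ receives $\tt m(tick)$ and sends it back; $\mathit{send}(z)$ also sends ${\tt m}(z)$.
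\item $\mathit{get}(z)$ receives ${\tt m}(z)$.
\item $\mathit{pick}({\tt x}_i)$ receives some ${\tt m}(a)$ with $a\notin\{{\tt tick},{\tt u}\}$ and stores $a$ in ${\tt x}_i$.
\item $\mathit{stop}$ receives $\tt m(tick)$ and enters a location $\mathit{end}$ without outgoing edges.
\end{itemize}
The graph begins with $\mathit{pick}({\tt x}_1),\mathit{pick}({\tt x}_2)$. An increment of counter $i$ becomes $\mathit{send}({\tt x}_i),\mathit{send}({\tt x}_i),\mathit{send}({\tt u})$. A conditional decrement has the decrementing branch $\mathit{get}({\tt u}),\mathit{get}({\tt x}_i),\mathit{get}({\tt x}_i)$ and the zero branch $\mathit{skip},\mathit{pick}({\tt x}_i)$. Halting becomes $\mathit{stop}$. The received message thus selects at most one edge.

This behavior needs no choice rule. Receiving $\tt start$ sets the flag of the first location. An edge $e$ from $l$ to $l'$ gives the rules
\[
{\tt go}_e\tbif {\tt m(V)@N},\tbprev{\tt at}_l,C_e.\qquad
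{\tt at}_{l'}\tbif{\tt go}_e.\qquad {\tt ok}\tbif{\tt go}_e.
\]
Here $C_e$ is $\tbprev{\tt x}_i({\tt V})$ for $\mathit{get}({\tt x}_i)$, and is $\tt V\neq tick,V\neq u$ for a pick. In the other cases it is empty and $\tt V$ is replaced by $\tt tick$ or $\tt u$. The flag ${\tt go}_e$ triggers the sending or storing required by $e$, and ${\tt x}_i$ is copied from the previous state unless $e$ is a pick for it. Finally, we add
\[
{\tt m(tick)@N}\tbif{\tt m(tick)@N},\neg{\tt at}_{\mathit{end}}.\qquad
{\tt m(tick)@N}\tbif{\tt m(V)@N},\neg{\tt ok}.
\]
After an unexpected message no location flag holds, and every later step sends $\tt m(tick)$. The state mentions at most three constants.

Consider a terminating run. It follows the control graph and ends with $\mathit{stop}$. For $a\notin\{{\tt tick},{\tt u}\}$, let $p_a$ count the picks of $a$, and let $i_a,d_a$ count the increments and decrements performed with $a$. Every message is consumed, so
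\[
[a\in\Pi]+2i_a=p_a+2d_a\qquad\text{and}\qquad \textstyle\sum_a i_a=\sum_a d_a ,
\]
where the second equation counts $\tt m(u)$. Hence $\sum_a p_a=|\Pi|$, and $p_a$ is odd for every $a\in\Pi$. It follows that each element of $\Pi$ is picked exactly once, that nothing else is picked, and that $i_a=d_a$ for all $a$.

Each picked constant therefore represents one counter during one period. During that period, the number of its pending copies is twice the number of its increments minus twice the number of its decrements. This number starts at zero, is never negative, and is zero when the period ends. So every branch taken is correct, and the machine halts with zero counters. Conversely, such a computation with $n$ zero branches gives a terminating run with $|\Pi|=n+2$.\qed

\paragraph{Undecidability with unbounded choice.}
We prove case~2. Finite satisfiability is undecidable for relational sentences $\forall x\exists y\forall z\,\theta$ with $\theta$ quantifier-free and without equality~\cite[Ch.~3]{bgg}. The input signature consists of the relations of $\theta$, $\tt dom/1$ and $\tt w/3$. The program derives $\tt bit(0)$ and $\tt bit(1)$ in every step. It also has the following rules, with one copy of the third for each disjunct $\vartheta$ of a disjunctive normal form of $\neg\theta$:
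\[
\begin{array}{r@{}l}
\tt some &\tbif\tt dom(X).\\
\tt bad &\tbif\tt dom(X),\neg w(X,X,0).\\
\tt bad &\tbif {\tt dom(X),dom(Y),dom(Z),w(X,Y,1)},\vartheta.\\
\tt ans(B) &\tbif\tt dom(X),dom(Y),w(X,Y,B),bit(B),choice(X,B).\\
\tt ok &\tbif\tt some,\neg bad,\neg ans(0).\\
\tt loop@N &\tbif\tt my\_name(N),\neg ok.
\end{array}
\]
The state mentions only $\tt 0$, $\tt 1$ and the node name. The channel holds one message until $\tt ok$ is derived, and then it is empty.

If $\tt ok$ is derived, then $\tt dom$ is nonempty, and each of its elements $x$ is a key with chosen value $\tt 1$. So some $y$ in $\tt dom$ satisfies ${\tt w}(x,y,{\tt 1})$, and $\theta(x,y,z)$ holds for all $z$ in $\tt dom$. The input thus contains a finite model. Conversely, a finite model yields such an input, with ${\tt w}(x,x,{\tt 0})$ for all $x$ and ${\tt w}(x,y,{\tt 1})$ for a witness $y$ of each $x$.\qed

\begin{remark}
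Case~2 contradicts the decidability claim of~\cite{dicosmo} if, as in the definitions there, only the state database is bounded. The finite abstraction used there exists, but its transitions cannot be computed. If the relation that records the choices counts towards the state bound, then the DDS is choice-bounded, and the claim is a special case of Theorem~\ref{th:dec}.
\end{remark}

\section{Bounding the Atoms of an ACM}\label{sec:atoms}
We prove Theorem~\ref{th:acm}. The outline is the decomposition method of Mayr, Kosaraju and Lambert~\cite{mayr,kosaraju,lambert}, with the dimension of the cycle space as a rank~\cite{leroux}. We also use Karp--Miller acceleration~\cite{karp}, which was adapted to data in~\cite{trees}, and averaging over permutations of atoms, as in~\cite{linear,symmetric}. The obstacle is that a refinement may have to track more atoms, which raises the dimension. We pay for this with a new rank, based on first-fit coloring of intervals.

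\subsection{Sessions and Decompositions}
A \emph{coordinate} is a plain counter or an atom. A \emph{path} is a sequence of steps in which counter values are disregarded, and $\Delta\tau$ is the effect of the path $\tau$ on the coordinates. A \emph{cycle} is any closed walk.

A \emph{session} of a path is a register together with a maximal interval of positions during which that register is not loaded. A session $s$ has one atom, whose counter it changes by $\eff(s)$. It is \emph{complete} if the path contains the loads before and after it. Two sessions \emph{overlap} if they share a position. We may \emph{recolor} sessions, that is, change their atoms, and the result is a path as long as overlapping sessions have different atoms. An atom is \emph{live} if it is in a register or its counter is nonzero.

\begin{lemma}\label{lem:narrow}
If at most $\ell$ atoms are live at each position of a run, then some run between the same configurations uses at most $3\ell$ atoms.
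\end{lemma}
\begin{proof}
Keep the atoms that are live at either end. For all other atoms, consider the maximal intervals in which they are live. At most $\ell$ of these intervals share a position, so we can assign $\ell$ new atoms to them, giving different atoms to intersecting intervals. Each interval begins and ends with counter value zero, so we obtain a run.\qed
\end{proof}

First-fit coloring processes a family of sessions in some order. It gives each session the least positive integer not used on an earlier overlapping one. Let $\Gamma$ of the family be the largest number of colors used, over all orders. Kierstead~\cite{kierstead} proved that first-fit uses at most $40$ times the clique number on every interval graph. Hence $\Gamma\le40k$. Passing to a subfamily does not increase $\Gamma$. Moreover, let $\mathcal X\ne\emptyset$ and $\mathcal Y$ be disjoint families, where no two sessions of $\mathcal X$ overlap and every session of $\mathcal Y$ overlaps one of $\mathcal X$. Processing $\mathcal X$ first shows that
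\begin{equation}\label{eq:ff}
\Gamma(\mathcal X\cup\mathcal Y)\ge\Gamma(\mathcal Y)+1 .
\end{equation}

\paragraph{Segments.}
A \emph{labeled factor} is a factor $\sigma$ of a run, with a finite set $N$ of \emph{named} atoms and a label at each position. The label must determine the control state and which registers hold which named atoms. The other registers, and their sessions, are \emph{anonymous}. The \emph{graph} $G$ of $\sigma$ has the labels as vertices, and the triples (label, transition, label) occurring in $\sigma$ as edges. Edges have effects in $\mathbb Z^{P\cup N\cup\{*\}}$, where $*$ collects all unnamed atoms. We call $\sigma$ a \emph{segment} if $G$ is strongly connected.

The \emph{rank} of $\sigma$ is the triple $(w,\gamma,d)$, ordered lexicographically, where
\begin{itemize}
\item the \emph{width} $w$ is the largest number of anonymous registers at a position;
\item $\gamma$ is $\Gamma$ of the complete anonymous sessions with positive effect, plus $\Gamma$ of those with negative effect;
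\item $d$ is the dimension of the vector space spanned by the cycle effects of $G$.
\end{itemize}
Taking a subfactor or refining the labels increases none of these numbers. Naming more atoms, and adding their places in the registers to the labels, increases neither $w$ nor $\gamma$. A factor with $\ell$ labels falls into at most $\ell$ segments when we remove the steps between strongly connected components of its graph. We do this silently whenever we cut or relabel.

\paragraph{Decompositions.}
A \emph{decomposition} writes an accepting run as $\sigma_0e_1\sigma_1\cdots e_J\sigma_J$, with segments $\sigma_j$ and single steps $e_j$. The atoms in $S=\bigcup_jN_j$ are \emph{special}. A decomposition also specifies sets $F_j\subseteq S\setminus N_j$ of \emph{frozen} atoms, and we put $T_j=S\setminus(N_j\cup F_j)$. The \emph{variation} of a coordinate on a factor is its largest value minus its smallest.

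The \emph{size} of a decomposition is the maximum of the size of the ACM, $J$, $|S|$, the numbers of labels, and the variations of the atoms of $F_j$ on $\sigma_j$. Its \emph{measure} is the multiset of the ranks, followed by $\sum_j|T_j|$. Measures are compared lexicographically, with the multiset order in the first place. This order is well founded.

\begin{proposition}\label{prop:main}
There is a computable function $f$ with the following property. If an ACM has a decomposition of size $s$, then it has either a decomposition of size at most $f(s)$ and smaller measure, or an accepting run with at most $f(s)$ atoms.
\end{proposition}

This implies Theorem~\ref{th:acm}. We may take $f$ increasing. Labeling an accepting run by its control states gives a decomposition of size at most some computable $s_0$. For each size there is a finite, computable set of candidate measures. Consider the decreasing sequences whose $i$-th measure is a candidate for size $f^i(s_0)$. They form a computable, finitely branching tree with no infinite branch. By K\"onig's lemma the tree is finite, so we can compute its height. This bounds the number of applications of the proposition, and hence the number of atoms.

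To prove the proposition, fix a decomposition. A number or a set is \emph{small} if it is bounded by a computable function of the size alone. An \emph{improvement} is one of two operations:
\begin{itemize}
\item freezing an atom of $T_j$ that has small variation on $\sigma_j$;
\item replacing a segment by a small number of segments of lower rank, with small sets of labels and named atoms, and emptying all sets $F_j$.
\end{itemize}
Both lower the measure and keep the size small. Whenever an improvement is found, we are done. We drop the index $j$ when discussing one segment.

\subsection{Lifting the Graph of a Segment}
If an anonymous register is never loaded in a segment, then naming its atom lowers the width, which is an improvement. So assume that this never happens.

Let $Z$ be a finite set of unnamed atoms. A vertex of $G[Z]$ is a vertex of $G$ with an assignment of elements of $Z\cup\{*\}$ to its anonymous registers, using no atom twice. Each edge of $G$ connects all assignments that agree on the registers it does not load. Effects lie in $\mathbb Z^{P\cup N\cup Z\cup\{*\}}$, and $\sigma$ induces a path in $G[Z]$. The subgraph without $*$ is $\lift Z$. Its paths are paths of the ACM, and we say that they run \emph{along $G$}.

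The graph $G[Z]$ is strongly connected. Indeed, follow a cycle through all edges of $G$, forwards or backwards, and give $*$ to every new anonymous session. This connects each vertex, in both directions, to the copy of $G$ in which all anonymous registers hold $*$. If $|Z|\ge3k$, then $\lift Z$ is strongly connected too. Given two vertices, choose distinct atoms $\kappa_1,\dots,\kappa_k\in Z$ absent from both, and use $\kappa_i$ in register $i$ in place of $*$.

Let $L(H)$ be the group generated by the cycle effects of a graph $H$. A \emph{circulation} is a nonnegative rational weighting of the edges that is balanced at each vertex. It is \emph{positive} if all weights are. In a strongly connected graph, a positive integer circulation is the edge count of a cycle through any given vertex.

\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item Let $R$ be a set of at least $3k$ unnamed atoms, finite and disjoint from $T$. Every circulation on $G[T]$ yields one on $\lift{T\cup R}$ with the same effect, except that the effect on $*$ is divided equally among $R$. Positivity is preserved.
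\item Let $Y\subseteq Z$, $|Y|\ge3k$ and $z\in L(\lift Z)$. Moving the entries of $z$ on $Z\setminus Y$ onto one atom of $Y$ gives an element of $L(\lift Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Divide the weight of each edge equally among its lifts. The result is invariant under permutations of $R$, and these act transitively on the lifts of a vertex. All these lifts thus have the same imbalance, and the imbalances sum to zero. Invariance also gives the claim on effects.

(2) Let $g$ be the greatest common divisor of the effects of complete anonymous sessions in paths of $G$, with $g=0$ if there is no nonzero one. It suffices to prove the following for $|Z|\ge3k$. A vector $z$ is in $L(\lift Z)$ if and only if its entries on $Z$ are multiples of $g$, and summing them into $*$ gives an element of $L(G)$.

The group $L(\lift Z)$ is generated by the cycles that use all edges. Read cyclically, such a cycle has only complete anonymous sessions. This proves necessity. For sufficiency, every cycle of $G$ lifts to a cycle by using $\kappa_i$ in register $i$. Next, take atoms $a\ne a'$ in $Z$ and a cycle of $G$ containing a complete anonymous session $s$. Color all other anonymous sessions with atoms $\kappa_i\notin\{a,a'\}$, and color $s$ once with $a$ and once with $a'$. The two effects differ by $\eff(s)(\mathbf 1_a-\mathbf 1_{a'})$. Hence $g(\mathbf 1_a-\mathbf 1_{a'})\in L(\lift Z)$. These vectors and the lifted cycles generate all vectors that satisfy the two conditions.\qed
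\end{proof}

\subsection{The Linear System}
Let $\circ$ denote the sum of the counters of all non-special atoms. For each $j$, take nonnegative variables $x_j,y_j$ indexed by $P\cup S\cup\{\circ\}$, for the values at the two ends of $\sigma_j$. Take also nonnegative variables $f_j$ indexed by the edges of $G_j[T_j]$. The equations are as follows.
\begin{itemize}
\item $x_0=y_J=0$, and $x_j-y_{j-1}$ is the effect of $e_j$.
\item $f_j$ satisfies the flow equations of a path with the same endpoints as $\sigma_j$.
\item $y_j-x_j$ equals $\Delta f_j$ on $P\cup N_j\cup T_j$, and equals $\Delta\sigma_j$ on $F_j$.
\item $y_j(\circ)-x_j(\circ)=\Delta f_j(*)-\sum_{a\in F_j}\Delta\sigma_j(a)$.
\end{itemize}
This is a system $Az=r$ with small dimensions and entries, and the run gives a solution $z\ge0$.

By Tucker's theorem~\cite{tucker}, there are integer vectors $h\ge0$ and $\eta$ with $Ah=0$ and $W=A^{\top}\eta\ge0$, such that $h+W$ is positive in every entry. They can be found by search, so we can take them small. Then $W\cdot z=\eta\cdot r$ is small. In particular, \emph{every variable on which $h$ vanishes has a small value in the run}.

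\begin{lemma}\label{lem:support}
If $h$ vanishes on an edge of some $G_j[T_j]$, there is an improvement.
\end{lemma}
\begin{proof}
The weight $W$ is positive on that edge. An edge variable occurs only in the flow and effect equations of its segment. So each edge $e$ of $G[T]$, from $p$ to $p'$, has weight
\[
W(e)=\varphi(p')-\varphi(p)+\lambda\cdot\Delta e
\]
for small integer vectors $\varphi$ and $\lambda$. Summing along paths, we find a small $K$ with
\begin{align}
\lambda\cdot\Delta\tau&\ge-K&&\text{for every path $\tau$ of $G[T]$},\label{eq:lower}\\
\lambda\cdot\Delta\tau&\le K&&\text{for every factor $\tau$ of $\sigma$}.\label{eq:upper}
\end{align}
Put $\mu_a=\lambda(a)-\lambda(*)$ for $a\in T$, and write
\[
\lambda\cdot\Delta\tau=\psi(\tau)+\textstyle\sum_{a\in T}\mu_a\,\Delta\tau(a).
\]
Here $\psi(\tau)$ is the value obtained by giving $*$ to all anonymous sessions. It is a linear function of the effect of $\tau$ in $G$.

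\emph{Case 1: $\psi$ vanishes on all cycles of $G$.} Then $|\psi|$ is small on all paths. Some $\mu_a$ is nonzero, since otherwise $W$ would vanish on all cycles of $G[T]$, and hence on all edges. Let $\tau$ be a factor of $\sigma$. For each $a\in T$, give $*$ to the sessions of the other atoms of $T$. Then \eqref{eq:lower} bounds $-\mu_a\Delta\tau(a)$ by a small number. By \eqref{eq:upper}, every $|\mu_a\Delta\tau(a)|$ is therefore small. An atom with $\mu_a\neq0$ has small variation, and we freeze it.

\emph{Case 2: $\psi$ is nonzero on some cycle, and $\mu_a\eff(s)\ge0$ for every complete session $s$ of $\sigma$ on an atom $a\in T$.} Give $*$ to all these sessions. The new path still satisfies \eqref{eq:upper}, so its total weight is small. The positions in incomplete sessions of atoms of $T$ form a prefix and a suffix of $\sigma$. On these, naming $T$ lowers the width. Between them, the new path lies in the copy of $G$ that uses only $*$. Cut this middle part at the small number of steps that have positive weight. In each remaining piece $\psi$ vanishes on all cycles, so $d$ drops.

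\emph{Case 3: some complete session $s_0$ of $\sigma$, on an atom $a\in T$, has $\mu_a\eff(s_0)<0$.} If a session of $a$ contains the first position, cut off all of it but its last position. Do the symmetric thing at the end of $\sigma$. On the parts cut off, naming $a$ lowers the width. In the remainder $\sigma'$, the session $s_0$ is complete, and the incomplete sessions of $a$ have effect zero.

Call a complete anonymous session $s$ of $\sigma'$ \emph{cheap} if $\mu_a\eff(s)<0$. The cheap sessions are either all the positive ones or all the negative ones. Let $E_i$ consist of the cheap sessions in register $i$ that have an atom outside $T$ and overlap no cheap session of $a$. Recolor $\sigma'$ by giving $*$ to the sessions of $a$ that are not cheap, and giving $a$ to the sessions in $E_i$. This is a path of $G[T]$, and $\lambda\cdot\Delta$ has decreased by at least $|E_i|$. By \eqref{eq:lower} and \eqref{eq:upper}, $|E_i|\le2K$.

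Now name, in the original $\sigma'$, all of $T$ and the atoms of the sessions in $\bigcup_iE_i$. Every cheap session that is still anonymous overlaps a cheap session of $a$. The latter sessions are pairwise disjoint and include $s_0$. By \eqref{eq:ff}, $\gamma$ drops.\qed
\end{proof}

From now on $h$ is positive on all edges. Let $h_j$ be its restriction to $x_j$, and put $h_{J+1}=0$. The homogeneous equations give $h_0=0$ and show that the restriction of $h$ to $y_j$ is $h_{j+1}$. The difference $h_{j+1}-h_j$ vanishes on $F_j$. On the other coordinates it is the effect of a positive circulation on $G_j[T_j]$, with $*$ read as $\circ$.

\subsection{Pumping}
A coordinate of $P\cup N$ is \emph{rigid} in a segment if all cycles of $G$ have effect zero on it. Along every path of $G$ from the start of $\sigma$, its value then depends only on the label. It is never negative, because $\sigma$ visits all labels. The \emph{steady} coordinates are the rigid ones and the frozen atoms. If $w=0$, we count all unnamed atoms as steady. Steady coordinates have small variation on $\sigma$.

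An \emph{$\omega$-configuration} has a label of $G$ and may give the value $\omega$ to finitely many non-steady coordinates. These never block a step. Its \emph{mass} is the sum of its finite non-steady coordinates.

\begin{lemma}\label{lem:acc}
Let $\tau$ be a path along $G$ that is enabled at an $\omega$-configuration $\xi$. Let $\ell$ bound the mass of $\xi$, its number of live atoms, and the variation of the steady coordinates on $\tau$. One can compute, from $\ell$ and the size, numbers $M>\ell$ and $M'$ with the following property. If the mass reaches $M$ on $\tau$, then before this first happens there are two positions, and a cycle along $G$ enabled at the first of them, such that:
\begin{itemize}
\item on the finite coordinates, the effect of the cycle is nonnegative and nonzero, and it vanishes on the steady ones;
\item every atom that it increases is live at one of the two positions;
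\item at most $M'$ atoms are live at a time, however often it is iterated.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the permutations $\pi$ of atoms that fix the special atoms and the atoms of value $\omega$. Write $\xi_1\preceq\xi_2$ if, for some such $\pi$, we have $\pi\xi_1\le\xi_2$ with equal labels, register contents and steady values. Up to these permutations, a configuration is described by data from a finite set, a vector of natural numbers of fixed length, and a finite multiset of natural numbers. By the lemmas of Dickson and Higman, $\preceq$ is a well-quasi-order. There are finitely many descriptions of each mass, and we can list them. By K\"onig's lemma we can thus compute $M$ such that any sequence of configurations of masses $\ell,\ell+1,\dots,M-1$ contains an increasing pair.

The mass changes by at most one per step. Taking the first occurrence of each mass, we find a factor $\tau'$ from $\xi_1$ to $\xi_2=\pi\xi_1+\delta$, where $\delta\ge0$ is nonzero and vanishes on steady coordinates. We can choose $\pi$ to move only atoms that are live in $\xi_1$ or $\xi_2$. If $o$ is its order, then $\tau'\,\pi(\tau')\cdots\pi^{o-1}(\tau')$ is a cycle enabled at $\xi_1$. Its effect on the finite coordinates is $\sum_{i<o}\pi^i\delta$. During its iteration, the live atoms are those of the current copy of $\tau'$ and some atoms live in $\xi_1$ or $\xi_2$. This gives $M'$.\qed
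\end{proof}

To \emph{accelerate along $\tau$}, we apply the lemma in rounds. If the mass does not reach $M$, we follow $\tau$ to its end. Otherwise we follow it to the first of the two positions and insert the cycle. We set the coordinates that it increases to $\omega$, and start a new round from there. If the initial $\ell$ and the number of rounds are small, then all masses and numbers of live atoms have a small bound that can be computed in advance. As in the Karp--Miller construction, we recover ordinary paths by iterating the inserted cycles, each much more often than the later ones. These paths make the new $\omega$-coordinates as large as desired and give the finite coordinates their exact values.

Call a finite set $R$ of non-special atoms \emph{suitable} if $|R|\ge3k$ and $R$ contains
\begin{itemize}
\item the non-special atoms in registers at the ends of segments, and
\item the non-special atoms that are nonzero at an end where $h$ vanishes on $\circ$.
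\end{itemize}
Small suitable sets exist. Given $R$, put $X=P\cup S\cup R$ and fix $r_0\in R$. For a configuration $c$ at an end of a segment, obtain $\hat c$ by moving the counters of all atoms outside $X$ onto $r_0$. Obtain $\hat h_j$ from $h_j$ by dividing $h_j(\circ)$ equally among $R$. We scale $h$ so that these vectors, and the circulations obtained from $h$ by Lemma~\ref{lem:lift}(1), are integral.

\begin{lemma}\label{lem:pump}
Unless there is an improvement, each segment $\sigma_j$, say from $c$ to $c'$, has a position $t$ and a small set $R_j$ of non-special atoms with the following property. Let $R\supseteq R_j$ be suitable, and let $p$ be a vertex of $H=\lift{T\cup R}$ over the label of $t$. For every $m$ there is a path $\alpha$ along $G$, from the start of $\sigma_j$ to $p$, such that for all large $n$:
\begin{enumerate}
\item $\alpha$ is enabled at $\hat c+n\hat h_j$, and only a small number of atoms outside $R$ are live at any time;
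\item it ends with value at least $m$ on the non-steady coordinates of $X$, and with value zero outside $X$;
\item on steady coordinates it has the same effect as $\sigma_j$ up to $t$.
\end{enumerate}
The same holds, with time reversed, for a path $\alpha'$ from $p$ to $\hat c'+n\hat h_{j+1}$.
\end{lemma}
\begin{proof}
Assume first that $w\ge1$. Below we describe two phases of acceleration, each with a small number of rounds. Let $B$ be a small number that exceeds, by more than $|S|+k$, their bounds on masses and live atoms in both directions of time. These bounds depend only on the size. We may assume two facts.

(a) \emph{Each non-steady coordinate of $P\cup S$ exceeds $B$ somewhere on $\sigma$.} Otherwise, if the coordinate is in $T$, we freeze it. If it is in $P\cup N$, we add its value to the labels. It was not rigid, so $d$ drops.

(b) \emph{There are positions $t_1\le t\le t_2$ such that more than $B$ atoms are live at $t_1$ and at $t_2$, and at $t$ no anonymous register holds an atom that is special or is in a register at $t_1$ or $t_2$.} Otherwise, let $t_1$ and $t_2$ be the first and last positions with more than $B$ live atoms. From $t_1$ to $t_2$, naming $S$ and the atoms in registers at these two positions lowers the width. Before $t_1$ and after $t_2$, we apply Lemma~\ref{lem:narrow} and name all atoms used, which gives width zero. If no position has more than $B$ live atoms, we treat all of $\sigma$ in the latter way.

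Both facts are symmetric in time. Reversing an ACM gives an ACM, so it suffices to construct $\alpha$. Start from $c$, and put $\omega$ on the non-steady coordinates of $P\cup S$ where $h_j$ is positive. The other non-steady coordinates of $P\cup S$ are small.

\emph{Phase 1: obtaining $2k$ non-special atoms of value $\omega$.} If $h_j(\circ)>0$, put $\omega$ on the non-special atoms in registers and on $2k$ further non-special atoms. Put zero on all other non-special atoms. This is justified because $\hat h_j$ will be positive on all of $R$.

If $h_j(\circ)=0$, keep the non-special counters, whose sum is small. Accelerate along $\sigma$ until $2k$ non-special atoms have value $\omega$. This takes at most $|P|+|S|+2k$ rounds. Every atom that is live in $\sigma$ is also live at the same position of this process. By the choice of $B$, the phase ends before $t_1$.

In both cases, let $R_j$ include the non-special atoms that are now live. Choose non-special atoms $\kappa_1,\dots,\kappa_k$ of value $\omega$ that are in no register.

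\emph{Phase 2: making the non-steady coordinates of $P\cup S$ large.} Recolor the rest of $\sigma$ by giving $\kappa_i$ to the following sessions in register $i$:
\begin{itemize}
\item those that begin later and have a non-special atom;
\item those that begin after $t$ and have a frozen atom.
\end{itemize}
The resulting path is enabled. Indeed, plain counters and special atoms evolve as in $\sigma$, except that frozen atoms stop changing at $t$. Any other finite atom only finishes its current session, if it has one.

Accelerate along this path to its end. Only atoms of $S\cup R_j$ are ever live, so the number of rounds is small. A non-steady coordinate of $P\cup S$ that stayed finite would have had its true value throughout both phases, and this value would be below $B$. By (a), all these coordinates now have value $\omega$.

By (b), the anonymous sessions that contain $t$ have non-special atoms and began after $t_1$, so they were recolored. At the end, each anonymous register therefore holds an atom of $T$ or some $\kappa_i$. Frozen atoms have their values from position $t$. From here, every path along $G$ whose anonymous atoms all have value $\omega$ is enabled.

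\emph{Phase 3: making $R$ large.} This is needed only if $h_j(\circ)=0$. By the choice of $B$, some non-special atom is not live at the start of $\sigma$, but at $t_1$ is nonzero and in no register. Its first session with nonzero effect is complete, starts from value zero and has positive effect. Take a cycle of $G$ containing that session. For $r\in R\setminus\{\kappa_1,\dots,\kappa_k\}$, color the session with $r$ and the other anonymous sessions with the $\kappa_i$. We can walk to this cycle and iterate it, so $r$ becomes $\omega$.

Finally, walk to $p$ in the strongly connected graph $H$. Iterating the inserted cycles gives $\alpha$. For large $n$, the vector $n\hat h_j$ supplies the initial $\omega$'s, and any extra initial values do no harm.

If $w=0$, unnamed atoms are never touched and we ignore them. Only (a) is needed. Take $t$ to be the first position, accelerate along $\sigma$ itself, and walk back to $p$ in $H=G$.\qed
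\end{proof}

\subsection{Assembling a Run}
Fix a small suitable set $R$ that contains every $R_j$.

\begin{lemma}\label{lem:glue}
Let $\sigma_j$ lead from $c$ to $c'$. For all large multiples $n$ of some positive integer, there is a run from $\hat c+n\hat h_j$ to $\hat c'+n\hat h_{j+1}$ with a small number of live atoms at each position.
\end{lemma}
\begin{proof}
Take $H$ and $p$ from Lemma~\ref{lem:pump}, and let $I$ be the set of non-steady coordinates of $X$. In $H$, steady coordinates are untouched or determined by the label, so only $I$ matters for enabling steps. By Lemma~\ref{lem:lift}(1), $H$ has a positive integer circulation $\phi$ with effect $\hat h_{j+1}-\hat h_j$.

There is a cycle $u$ at $p$ in $H$ whose effect is positive on the coordinates of $I$ where $\hat h_j$ vanishes. To find it, take $\alpha$ for a large $m$, project it to $G[T]$, and close it with a shortest path. This cycle increases the required coordinates of $P\cup S$. If $w\ge1$ and $h_j(\circ)=0$, it also increases $*$. Lift it by Lemma~\ref{lem:lift}(1), scale it by a large factor and add $\phi$. The resulting positive integer circulation gives $u$. Symmetrically, there is a cycle $v$ at $p$ whose effect is negative on the coordinates of $I$ where $\hat h_{j+1}$ vanishes.

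Choose $\ell$ so large that $\ell\phi$ minus the edge counts of $u$ and $v$ is positive, and that
\[
\delta=\ell\hat h_j+\Delta u\qquad\text{and}\qquad\delta'=\ell\hat h_{j+1}-\Delta v
\]
are positive on $I$. That positive circulation gives a cycle $\zeta$ at $p$ with $\Delta\zeta=\delta'-\delta$.

Now take $\alpha,\alpha'$ for a number $m$ that exceeds the lengths of $u$ and $v$. For a large multiple $n_0$ of $\ell$, put
\[
x=\hat c+n_0\hat h_j+\Delta\alpha,\qquad y=\hat c'+n_0\hat h_{j+1}-\Delta\alpha' .
\]
We claim that $y-x\in L(H)$. The paths $\sigma_j$ and $\alpha\alpha'$ have the same endpoints in $\lift Z$, for some finite $Z\supseteq T\cup R$. Hence $\Delta\sigma_j-\Delta(\alpha\alpha')\in L(\lift Z)$. This vector vanishes on $F$, and $\Delta(\alpha\alpha')$ vanishes outside $X$. By Lemma~\ref{lem:lift}(2), $\hat c'-\hat c-\Delta(\alpha\alpha')\in L(H)$. Adding $n_0\Delta\phi$ proves the claim.

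Since $\zeta$ uses every edge, for some $n_1$ there is a cycle $\zeta'$ at $p$ with effect $y-x+n_1\Delta\zeta$. For large $n$, the path
\[
u^n\,\zeta'\,\zeta^{\,n-n_1}\,v^n
\]
is a run from $x+n\ell\hat h_j$ to $y+n\ell\hat h_{j+1}$. Indeed, after $i$ copies of $u$ the counters are $x+(n-i)\ell\hat h_j+i\delta$, which is at least $m$ on $I$. The copies of $v$ are symmetric. In between, the counters stay within a distance independent of $n$ from the line segment between $n\delta$ and $n\delta'$. They are therefore positive on $I$ when $n$ is large.

This run uses only atoms of $S\cup R$. Putting $\alpha$ before it and $\alpha'$ after it proves the lemma for $n_0+n\ell$.\qed
\end{proof}

Choose one $n$ that works for all segments. The steps $e_j$ involve only coordinates of $X$, so they connect the runs given by Lemma~\ref{lem:glue}. Since $h_0=h_{J+1}=0$, the result is an accepting run with a small number of live atoms at each position. By Lemma~\ref{lem:narrow}, there is an accepting run with a small number of atoms altogether. This proves Proposition~\ref{prop:main}, and with it Theorems~\ref{th:acm} and~\ref{th:dec}.\qed

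\section{Conclusions}\label{sec:conc}
Over unordered networks, sometimes termination of interactive LB-DDSs remains decidable with one unbounded data stream, provided that the output and the choices of each step are bounded. Removing either proviso makes it undecidable.

Two questions remain open. First, we treat one counter per atom, while three give an undecidable reachability problem~\cite{danieli}. Our proof does not extend to two: it uses that the effect of a session has a sign, and that an atom with a large counter can serve any session. Second, our bound on the number of atoms is computable, but we have not determined its growth or the complexity of the problem.

\end{document}
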